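# LIMIT LAWS OF DELETED ESTIMATES WITHOUT STABILITY

Claude

*Autonomous unpublished manuscript*

> Wagner showed that the deleted (leave-one-out) estimate of a symmetric two-class rule converges to the limiting risk of the rule, provided one more observation seldom changes the decision. We ask what the estimate can converge to without this proviso, the observations being independent and identically distributed with a density. A law $\mu$ on $[0,1]$ is the limit law for some distribution with Bayes risk $R^*$ and some symmetric rule with convergent risk if, and only if, $\min(z,2R^*)$ and $\min(1-z,2R^*)$ both have $\mu$-mean at least $R^*$. For each fixed distribution we find the largest limiting expectation of every convex Lipschitz function of the estimate. These convex inequalities characterize the limit laws at that distribution exactly when the a posteriori probability takes only the values $0,\frac12,1$. Finally, if the two classes overlap on a set of probability $\omega>0$, the largest limiting probability that the estimate of a symmetric rule is at most $s$ equals $\frac12+s/(2\omega)+o(s)$ as $s\downarrow0$.

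Let $Z_j=(X_j,\theta_j)$, $j\ge1$, be independent copies of $Z=(X,\theta)$, where $X$ is an $m$-dimensional random vector with a density and $\theta\in\{0,1\}$ is its class. Put
$$\eta(x)=P[\theta=1\mid X=x],\qquad r=\min(\eta,1-\eta),\qquad \delta^*=I_{[\eta\ge1/2]},$$
so that the Bayes risk is $R^*=Er(X)$. A *rule* is a sequence of Borel functions producing guesses $\theta(n)=\delta_n(X,Z_1,\dots,Z_n)$. It is *symmetric* if the order of $Z_1,\dots,Z_n$ does not matter. Its risk is $L_n=P[\theta(n)\ne\theta\mid Z_1,\dots,Z_n]$.

Let $\theta_j(n)$ be the guess which $\delta_{n-1}$ makes at $X_j$ from the other $n-1$ observations, and let $S_n$ count the $j\le n$ with $\theta_j(n)\neq\theta_j$. The *deleted estimate* [4] is $T_n=S_n/n$. Wagner [13] proved that $T_n\to R$ in probability for every symmetric rule satisfying

$$L_n\to R\quad\text{in probability},\tag{1a}$$

$$P[\theta(n)\ne\theta(n+1)]\to0,\tag{1b}$$

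and proposed using this fact to estimate and compare Bayes risks.

Condition (1b), now called stability, has since been made quantitative and weakened in several ways [2], [5], [9], [12]. Exact decompositions and worst-case orders of the mean square error are given in [10], [11]. When stability is dropped altogether, we know of only two general restrictions on $T_n$. The first is $ET_n=EL_{n-1}\ge R^*$. The second is that $T_n$ is no worse than a single held-out observation [1], which under (1a) bounds its limiting variance by $R(1-R)$. Kearns and Ron [9] showed by example that it need be no better.

We ask for the whole answer: if (1a) is kept and (1b) is removed, what can $T_n$ converge to, and what does it still say about $R^*$? Call a law $\mu$ on $[0,1]$ *attainable* at a distribution of $(X,\theta)$ if $T_n\to\mu$ in law for some symmetric rule satisfying (1a). The constant $R$ is then the mean of $\mu$. As in Wagner's theorem, the rule and the distribution are considered as a pair, and the rules constructed below depend on the distribution.

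**THEOREM 1.** *Let $0\le R^*\le\frac12$. A law $\mu$ on $[0,1]$ is attainable at some distribution with Bayes risk $R^*$ if, and only if,*
$$\int\min(z,2R^*)\,d\mu\ge R^*\quad\text{and}\quad\int\min(1-z,2R^*)\,d\mu\ge R^*.\tag{2}$$
*It is then attainable at every distribution with Bayes risk $R^*$ for which $\eta(X)\in\{0,\frac12,1\}$ almost surely. Moreover, for every distribution, every rule, symmetric or not, and every $n$,*
$$E\min(T_n,2R^*)\ge R^*-\frac1{2\sqrt n}.\tag{3}$$

If the mean of $\mu$ is at most $\frac12$, the second condition in (2) is automatic, since $\min(1-z,2R^*)\ge2R^*(1-z)$. So in the usual case exactly one thing survives the loss of stability: the estimate remains conservative in the mean after it is truncated at twice the Bayes risk.

A fixed distribution imposes further restrictions. For a classifier, that is, a Borel function $d:\mathbb R^m\to\{0,1\}$, let
$$\alpha(d)=P[d(X)=1,\theta=0],\qquad\beta(d)=P[d(X)=0,\theta=1].$$
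For two classifiers let $\mu_{d,d'}$ put mass $\frac12$ at each of the points
$$\alpha(d)+\beta(d'),\qquad\alpha(d')+\beta(d).$$
This is the limit law of $T_n$ if one uses $d$ when the training labels have an even sum and $d'$ when they have an odd sum. The next theorem says that no rule does worse, by any convex criterion, than mixtures of these parity rules.

**THEOREM 2.** *Fix the distribution and a convex Lipschitz function $\varphi$ on $[0,1]$. For every rule, symmetric or not, and every $n$,*
$$E\varphi(T_n)\le\max_{d,d'}\int\varphi\,d\mu_{d,d'}+\frac{\varphi'(1)-\varphi'(0)}{2\sqrt n}.\tag{4}$$
*For $R^*\le R\le1-R^*$, the largest value of $\limsup E\varphi(T_n)$ among rules satisfying (1a) is the maximum of $\int\varphi\,d\mu$ over the finite mixtures $\mu$ of the laws $\mu_{d,d'}$ which have mean $R$. Every such mixture is attainable.*

**COROLLARY.** *Fix the distribution and let $\tau=P[\eta(X)=\frac12]$. The attainable laws with mean $R^*$ are exactly the laws on $[R^*-\tau/2,R^*+\tau/2]$ with mean $R^*$. For a given $R\in[R^*,1-R^*]$, condition (1b) can be omitted from Wagner's theorem if, and only if, $\tau=0$ and $R$ equals $R^*$ or $1-R^*$.*

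By (4), every attainable law satisfies
$$\int\varphi\,d\mu\le\max_{d,d'}\int\varphi\,d\mu_{d,d'}\quad\text{for all convex Lipschitz }\varphi.\tag{5}$$
One might expect the converse. It usually fails, and the failure appears in the lower tail. Let $\omega=P[0<\eta(X)<1]$. Then $2R^*\le\omega$, with equality just when $\eta(X)\in\{0,\frac12,1\}$ almost surely. Let $Q(s)$ be the supremum of $\limsup P[T_n\le s]$ over all symmetric rules.

**THEOREM 3.** *If $\omega>0$, then*
$$Q(s)=\frac12+\frac{s}{2\omega}+o(s)\qquad(s\downarrow0),\tag{6}$$
*and the same holds if the rules are required to satisfy (1a) for some $R$. At any fixed distribution, all laws satisfying (5) are attainable if, and only if, $\eta(X)\in\{0,\frac12,1\}$ almost surely.*

The convex inequalities alone would allow $\frac12+s/(4R^*)+o(s)$. The true slope depends only on the probability of the region where the classes overlap, and not on how noisy the labels are there. When $2R^*<\omega$ and $R^*<R<1-R^*$, we do not determine the complete set of attainable laws at the given distribution.

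Given the $X_j$, a deleted estimate is a strategy in a hat guessing game, or equivalently an orientation of the edges of the cube of labels. The parity strategy is classical in that setting. Buhler, Butler, Graham and Tressler [3] determined the orientations with two in-degrees, and the case of Theorem 1 in which $R^*=\frac12$ and $\mu$ has two atoms is a limiting form of their result. Theorem 3 rests on the fact that a set filling more than half of a cube cannot spread its internal edges evenly and thinly. Related facts were proved by Fon-Der-Flaass [7] and Huang [8], though we do not use them.

**EXAMPLE 1.** Let $R^*>0$ and $0\le t<1$. By (3), every rule satisfies
$$\limsup P[T_n\le tR^*]\le\frac1{2-t}.$$
The law with mass $1/(2-t)$ at $tR^*$ and the rest at $2R^*$ satisfies (2) and has mean $R^*$. So the bound cannot be lowered, even for rules with $L_n\to R^*$.

Next, $z(1-z)\ge\min(z,2R^*)-2R^*z$ on $[0,1]$. Hence, under (1a) with $R\le\frac12$,
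$$\limsup E(T_n-R)^2\le R(1-R)-R^*(1-2R).$$
Equality holds for the attainable law on $\{0,2R^*,1\}$ which has mean $R$ and mass $\frac12$ at $0$. This is the exact form of the bound $R(1-R)$ when the Bayes risk is given.

**EXAMPLE 2.** Suppose $r(x)=p$ for all $x$, where $0<p<\frac12$. Split $\mathbb R^m$ according to the values of $d$, $d'$ and $\delta^*$. This shows that the pair of atoms of $\mu_{d,d'}$ is a convex combination of $(p,p)$, $(1-p,1-p)$, $(0,1)$ and $(1,0)$, each of which occurs. By Theorem 2, for $p\le R\le\frac12$ the largest limiting mean square error is
$$R(1-R)-\frac{p(1-p)(1-2R)}{1-2p}.$$
Take $p=0.1$ and the nearest neighbor risk $R=0.18$. An unstable rule with this risk can have a deleted estimate whose standard deviation tends to about $0.275$, and no more. Theorem 3 gives $Q(s)=\frac12+s/2+o(s)$ for every $p$.

The proofs use Lyapunov's theorem, that the range of a finite nonatomic measure with values in $\mathbb R^k$ is compact and convex. In particular, the set of pairs $(\alpha(d),\beta(d))$ is compact. We also need two lemmas. The first is the usual projection bound.

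**LEMMA 1.** *If $F$ is a $[0,1]$-valued function of $Z_1,\dots,Z_k$, then*
$$\frac1k\sum_{j=1}^kE\big|E[F\mid Z_j]-EF\big|\le\frac1{2\sqrt k}.$$
*If $F$ is symmetric, each summand is at most $1/(2\sqrt k)$. In that case, drawing one observation from a law with density at most $M$ relative to the law of $Z$ changes $EF$ by at most $M/(2\sqrt k)$.*

**PROOF.** The variables $E[F\mid Z_j]-EF$ are projections of $F-EF$ on mutually orthogonal subspaces. Their variances therefore sum to at most $\operatorname{Var}F\le\frac14$. Apply the Schwarz inequality. ∎

**LEMMA 2.** *(a) Every finite mixture of the laws $\mu_{d,d'}$ is attainable.*

*(b) Let $O$ be a Borel set with $P[X\in O]=c$, and let $(V,W)$ be a random point of $[0,1]^2$ with $EV=\frac12$. Suppose that $W=0$, or that $r(X)=0$ almost surely on $[X\notin O]$. Then the law of*
$$cV+(1-c)W+E[r(X);X\notin O]$$
*is attainable.*

*In both cases $L_n$ can be made exactly equal to the mean of the law for every $n$.*

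**PROOF.** We first extract randomness from $X$, in the manner of [6]. Let $k(x)$ be a function with finitely many values which records $\delta^*(x)$, $I_O(x)$ and the values of the classifiers involved. By Lyapunov's theorem each level set of $k$ can be halved simultaneously for the two measures $P[X\in\cdot\,,\theta=y]$, $y=0,1$. Repeated halving gives a sequence of independent fair bits which are functions of $X$ and are independent of $(k(X),\theta)$. From them form a fair bit $B(X)$ and uniform variables $U_1(X),\dots,U_4(X)$, all mutually independent and independent of $(k(X),\theta)$.

Let $\Gamma=[0,1)^2\times\{0,1\}$, with addition modulo $1$, $1$ and $2$. Call an element even or odd according to its last coordinate. Define
$$\gamma(x,y)=\big(U_1(x),\ U_2(x)+yU_3(x),\ B(x)+y\big),\qquad\sigma_n=\sum_{j=1}^n\gamma(Z_j).$$
A rule which is to classify $x$ from $Z_1,\dots,Z_n$ can compute the two candidate states $s_y=\sigma_n+\gamma(x,y)$, $y=0,1$. They have the same first coordinate and opposite parities. We use rules whose guess is a fixed function of $s_0$, $s_1$, $k(x)$ and $U_4(x)$. Such rules are symmetric.

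For such a rule, whether $(X,\theta)$ is misclassified depends only on the true state $s_\theta$ and on $\xi=(k(X),\theta,U_3(X),U_4(X))$. Let $t(\sigma)$ be the probability of an error when the true state is held at $\sigma$ and $\xi$ is random. Given the training sample, $s_\theta$ is uniform on $\Gamma$ and independent of $\xi$, because of $U_1$, $U_2$ and $B$. Thus $L_n=\int_\Gamma t(\sigma)\,d\sigma$.

In the deleted estimate the true state is $\sigma_n$ for every $j$, and $\sigma_n$ is uniform and independent of $(\xi_1,\dots,\xi_n)$. Given $\sigma_n$, therefore, $S_n$ is binomial with parameters $n$ and $t(\sigma_n)$. So the law of $t(\sigma)$, with $\sigma$ uniform on $\Gamma$, is attainable.

For (a), let the common first coordinate of $s_0$ and $s_1$ select a pair $(d,d')$ with the required probabilities. Guess $d(x)$ if $s_0$ is even and $d'(x)$ if it is odd. Then $t(\sigma)=\alpha(d)+\beta(d')$ for even $\sigma$, and $t(\sigma)=\alpha(d')+\beta(d)$ for odd $\sigma$.

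For (b), write the law of $(V,W)$ as a mixture of laws which have at most two atoms and under which $V$ has mean $\frac12$. This is the decomposition used in the Skorokhod embedding. The mass on $[V=\frac12]$ is left as it is, and points with $v_-<\frac12<v_+$ are paired with weight proportional to $v_+-v_-$ relative to the product law. Index the components measurably by a uniform $h\in[0,1)$. Let $p_1(h)$ be the heavier atom, $q(h)\ge\frac12$ its mass, and $p_2(h)$ the other atom. Define $(v,w)$ on $\Gamma$ by
$$(v,w)(h,u,b)=\begin{cases}p_2(h)&\text{if }b=1\text{ and }u<2(1-q(h)),\\ p_1(h)&\text{otherwise.}\end{cases}$$
Then $(v,w)(\sigma)$ has the law of $(V,W)$. Since each component gives $V$ mean $\frac12$,
$$v(h,u,0)=1-\int_0^1v(h,u',1)\,du'.\tag{7}$$

For $x\in O$, let $y$ be the label for which $s_y$ is odd. Guess $1-y$ if $U_4(x)<v(s_y)$, and guess $y$ otherwise. If the true state $\sigma$ is odd, the set $O$ contributes $c\,v(\sigma)$ to $t(\sigma)$. If $\sigma=(h,u,0)$ is even, the odd candidate is $(h,u\pm U_3,1)$, whose second coordinate is uniform. By (7) the contribution is again $c\,v(\sigma)$.

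For $x\notin O$, guess $1-\delta^*(x)$ if $U_4(x)<w(s_{\delta^*(x)})$, and guess $\delta^*(x)$ otherwise. Under either hypothesis this contributes $(1-c)w(\sigma)+E[r(X);X\notin O]$. ∎

**PROOF OF THEOREM 2.** Let $\varphi'$ be the right derivative, taken from the left at $1$. Put $G=\varphi'(T_n)$ and $\psi(g)=\max_{0\le z\le1}\{gz-\varphi(z)\}$. Then
$$\varphi(T_n)=GT_n-\psi(G),\qquad gz-\psi(g)\le\varphi(z).\tag{8}$$

Let $I_j$ be the indicator of $[\theta_j(n)\ne\theta_j]$, and let $G_j^y$ be the value of $G$ when $\theta_j$ is replaced by $y$. The guess $\theta_j(n)$ does not depend on $\theta_j$. Given $X_j=x$ and the other observations, the expectation of $GI_j$ is therefore one of the two numbers $(1-\eta(x))G_j^0$ and $\eta(x)G_j^1$. In particular it is at most their maximum.

Let $g$ be the quantile function of $G$, and let $g_{jxy}$ be that of $G_j^y$ given $X_j=x$. Among pairs $(A,A')$ with given marginals, $E\max(A,A')$ is largest when the two are oppositely ordered, because that arrangement gives equality in
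$$P[\max(A,A')>t]\le\min\{1,P[A>t]+P[A'>t]\}$$
for all $t$. Hence, with $\eta=\eta(x)$,
$$\begin{aligned}E[GI_j\mid X_j=x]&\le\int_0^1\max\{(1-\eta)g_{jx0}(u),\ \eta g_{jx1}(1-u)\}\,du\\&\le\int_0^1\max\{(1-\eta)g(u),\ \eta g(1-u)\}\,du\\&\qquad+(1-\eta)\|g_{jx0}-g\|_1+\eta\|g_{jx1}-g\|_1.\end{aligned}$$
The $L^1$ distance between two quantile functions equals that between the distribution functions. So the last line has expectation
$$\int_{\varphi'(0)}^{\varphi'(1)}E\big|P[G\le t\mid Z_j]-P[G\le t]\big|\,dt.$$
By Lemma 1 its average over $j$ is at most $\varepsilon_n=(\varphi'(1)-\varphi'(0))/(2\sqrt n)$.

For real $a,b$ put
$$N(a,b)=E\max\{(1-\eta(X))a,\ \eta(X)b\}=\max_d\{a\,\alpha(d)+b\,\beta(d)\}.$$
Use (8), and average the resulting integral with its image under $u\mapsto1-u$. With $a=g(u)$ and $b=g(1-u)$, this gives
$$E\varphi(T_n)\le\varepsilon_n+\frac12\int_0^1\{N(a,b)+N(b,a)-\psi(a)-\psi(b)\}\,du.$$
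For fixed $u$, let $d$ attain $N(a,b)$ and let $d'$ attain $N(b,a)$. The integrand is then
$$a[\alpha(d)+\beta(d')]-\psi(a)+b[\alpha(d')+\beta(d)]-\psi(b),$$
which by (8) is at most $2\int\varphi\,d\mu_{d,d'}$. This proves (4).

Now consider the points $\big(\int z\,d\mu_{d,d'},\int\varphi\,d\mu_{d,d'}\big)$. They form a compact subset of the plane. The upper boundary of its convex hull is the graph of a concave, upper semicontinuous function $\Phi$ on $[R^*,1-R^*]$. Under (1a) we have $ET_n\to R$, so (4) applied to $\varphi(z)-\lambda z$ gives
$$\limsup E\varphi(T_n)\le\lambda R+\max_x\{\Phi(x)-\lambda x\}.$$
The infimum of the right side over $\lambda$ is $\Phi(R)$. This value is reached by a finite mixture with mean $R$, which is attainable by Lemma 2(a). ∎

**PROOF OF THEOREM 1.** Let $c=2R^*$ and $\varphi(z)=(c-z)^+$. The atoms $a,b$ of $\mu_{d,d'}$ are nonnegative. Their sum is the sum of the risks of $d$ and $d'$, so it is at least $c$. Hence $\varphi(a)+\varphi(b)\le c$, and (4) gives (3). Reversing all guesses replaces $T_n$ by $1-T_n$, so both conditions in (2) are necessary.

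Conversely, let $T$ have a law $\mu$ satisfying (2), and take a distribution with Bayes risk $R^*$ and $\eta(X)\in\{0,\frac12,1\}$. Such distributions exist, even with continuous class densities: put mass $c$ on a region with fair labels and mass $1-c$ on a disjoint region with label $0$. The set $O=[\eta=\frac12]$ has probability $c$. For $0<c<1$ define
$$V_+=\frac{\min(T,c)}c,\qquad V_-=1-\frac{\min(1-T,c)}c.$$
Both lie in $[0,1]$, and both satisfy $T-(1-c)\le cV_\pm\le T$. By (2), $EV_-\le\frac12\le EV_+$. Some convex combination $V$ of the two therefore has mean $\frac12$, and $W=(T-cV)/(1-c)$ lies in $[0,1]$. By Lemma 2(b), the law of $cV+(1-c)W=T$ is attainable.

If $c=0$, take $V=\frac12$ and $W=T$. If $c=1$, then (2) says that $ET=\frac12$, and we take $V=T$ and $W=0$. ∎

**PROOF OF THE COROLLARY.** If $L_n\to R^*$ in probability, then
$$E\big[(1-2r(X))I_{[\theta(n)\ne\delta^*(X)]}\big]=EL_n-R^*\to0,$$
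so $P[\theta(n)\ne\delta^*(X),\ r(X)<\frac12]\to0$. The errors at points with $r(X_j)<\frac12$ thus contribute $R^*-\tau/2+o(1)$ to $T_n$, in probability. The other errors contribute between $0$ and $\tau+o(1)$. Every subsequential limit law therefore has the stated support and mean. Conversely, each such law is attainable by Lemma 2(b), with $O=[\eta=\frac12]$ and $W=0$.

This settles the second assertion for $R=R^*$, and reversing the guesses settles it for $R=1-R^*$. For any $R$ in between, Lemma 2(a) gives an attainable law with mean $R$ on the two points $R^*$ and $1-R^*$. ∎

**PROOF OF THEOREM 3.** For the lower bound apply Lemma 2(b) with $O=[0<\eta<1]$ and $W=0$. Let $V$ take the values $0,\lambda,1$ with probabilities $\lambda/2$, $\frac12$, $(1-\lambda)/2$. Then $T_n\to\omega V$ in law. Letting $\lambda\uparrow s/\omega$ gives $Q(s)\ge\frac12+s/(2\omega)$ for $0<s<\omega$, by rules which satisfy (1a).

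If $\omega=2R^*$, the matching upper bound is in Example 1. Suppose then that $\omega>2R^*$, and fix $\rho>0$ so small that
$$\kappa=E[1-2r(X);\ r(X)\ge\rho]>0.$$
Write $x^0=(x,\delta^*(x))$ and $x^1=(x,1-\delta^*(x))$, so that $Z=X^1$ with conditional probability $r(X)$. Let $Y$ have density $\kappa^{-1}(1-2r)I_{[r\ge\rho]}$ relative to the law of $X$. The laws of $Y^0$ and $Y^1$ then have densities at most $M=1/(\kappa\rho)$ relative to the law of $Z$.

Fix a symmetric rule. Let $A$ be the set of samples of size $n$ with $T_n\le s$, and let $q$ be its probability. For a sample $D$ of size $n-1$, call a point $x$

- *inner* for $D$ if both $(D,x^0)$ and $(D,x^1)$ belong to $A$;
- *outer* for $D$ if neither does;
- *reversed* for $D$ if $\delta_{n-1}(x,D)\ne\delta^*(x)$.

With $D$ an ordinary sample independent of $X$ and $Y$, put
$$a=P[Y\text{ inner}],\qquad b=P[Y\text{ outer}],\qquad h=P[Y\text{ inner and reversed}].$$
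Below, $o(1)$ refers to $n\to\infty$ with $\rho$ and $s$ fixed.

We first count the errors made on $A$. By symmetry, $E[T_nI_A]$ is the probability that the sample is in $A$ and its last observation is misclassified. At an inner point this has conditional probability $r$, or $1-r$ if the point is reversed. Hence
$$sq\ge E[T_nI_A]\ge E[r(X);X\text{ inner}]+\kappa h.$$
The expectation on the right is at least $\rho\kappa a$, so $a\le Ms$. Also $I_{[X\text{ inner}]}\ge I_A(D,X^0)+I_A(D,X^1)-1$. For $y=0,1$, the measure obtained by weighting $X$ with $r(X)$ and placing it at $X^y$ has mass $R^*$ and density at most $1$ relative to the law of $Z$. By Lemma 1, $E[r(X)I_A(D,X^y)]=R^*q+o(1)$. Thus
$$sq\ge(2q-1)R^*+\kappa h-o(1).\tag{9}$$

We next bound $h$ from below. Lemma 1 gives
$$a-b=P[(D,Y^0)\in A]+P[(D,Y^1)\in A]-1=2q-1+o(1).$$
Let $Y_1,Y_2$ be independent copies of $Y$, and let $D'$ be an independent ordinary sample of size $n-2$. Let $A_{yz}$ be the event $[(D',Y_1^y,Y_2^z)\in A]$. By Lemma 1, the probabilities $a$, $b$ and $h$ change by $o(1)$ if one observation of $D$ is replaced by an independent copy of $Y^0$ or $Y^1$. In particular,
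$$P(A_{11}A_{01})=a+o(1),\qquad P(A_{10}^cA_{00}^c)=b+o(1).$$
On $A_{11}A_{01}$, either $A_{10}$ occurs, or $A_{00}$ occurs, or neither does. Therefore
$$2q-1\le P(A_{11}A_{01}A_{10})+P(A_{11}A_{01}A_{00})+o(1).\tag{10}$$

On the first event in (10), $Y_1$ is inner for $(D',Y_2^1)$ and $Y_2$ is inner for $(D',Y_1^1)$. The part of the event on which $Y_1$ is reversed for $(D',Y_2^1)$ has probability at most $h+o(1)$. On the remainder, the observation $Y_1^1$ is misclassified from $(D',Y_2^1)$. Replacing $Y_1^1$ by an ordinary observation $Z$, we see that the remainder has probability at most
$$M\,P\big[Y_2\text{ is inner for }(D',Z),\ Z\text{ is misclassified from }(D',Y_2^1)\big].$$
When $Y_2$ is inner for $(D',Z)$, the sample $(D',Z,Y_2^1)$ is in $A$, so at most $sn$ of its observations are misclassified when deleted. The $n-1$ observations in $(D',Z)$ are exchangeable. The last display is therefore at most $Mas\,n/(n-1)\le M^2s^2+o(1)$.

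On the second event in (10), $Y_2$ is inner for $(D',Y_1^0)$ and $Y_1$ is inner for $(D',Y_2^1)$. The part on which $Y_2$ is reversed for $(D',Y_1^0)$ has probability at most $h+o(1)$. On the remainder, $Y_2^1$ is misclassified from $(D',Y_1^0)$. The same argument, applied to the sample $(D',Z,Y_1^0)$, bounds the probability of the remainder by $M^2s^2+o(1)$. Thus
$$2q-1\le2h+2M^2s^2+o(1).\tag{11}$$

Combining (9) and (11), we obtain for $s<2R^*+\kappa$
$$Q(s)-\frac12\le\frac{s+2\kappa M^2s^2}{2(2R^*+\kappa-s)}.$$
Divide by $s$, let $s\downarrow0$, and then let $\rho\downarrow0$. Since $\kappa\uparrow\omega-2R^*$, this proves (6).

It remains to prove the last assertion. If $\eta(X)\in\{0,\frac12,1\}$ almost surely, apply (5) to $(2R^*-z)^+$ and $(2R^*-1+z)^+$. As in the proof of Theorem 1 this gives (2), so every law satisfying (5) is attainable.

Otherwise $0<2R^*<\omega$. For $0<t<1$, let $q=1/(2-t)$, and let $\mu_t$ put mass $q$ at $tR^*$ and mass $1-q$ at $1$. Consider the law with masses $1-q$, $2q-1$, $1-q$ at $0$, $R^*$, $1$. It is a mixture of $\mu_{\delta^*,\delta^*}$ and of $\mu_{d,d'}$ with $d\equiv0$, $d'\equiv1$. Merging its first two atoms at their center of mass gives $\mu_t$. By Jensen's inequality, $\mu_t$ satisfies (5).

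If $\mu_t$ were attainable, we would have $Q(t(1+t)R^*)\ge q\ge\frac12+t/4$. But (6) gives
$$Q(t(1+t)R^*)=\frac12+\frac{R^*}{2\omega}\,t+o(t),$$
and $R^*/(2\omega)<\frac14$. So $\mu_t$ is not attainable for small $t$. ∎
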